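# SHIFTING THE WINDOW: A SHORT PROOF OF THE POLICY GRADIENT THEOREM FOR AVERAGE PATH-DEPENDENT UTILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In continuing reinforcement learning, feedback may score whole trajectories instead of single steps. Anonymous (2027) shows that the gradient of the resulting long-run objective still has the usual policy-gradient form, with an action value built from observed utility increments. That proof identifies the action value through a proxy reward, a conditional second-order expansion and a central limit theorem. We give a simpler proof. Moving the observation window forward by one step exchanges a single sample, so the mean value theorem shows that the window value asymptotically solves a Poisson equation. The gradient formula then follows in one line. The argument uses one derivative of the utility functional, covers finite-memory utilities, and shows that the residual condition of the original theorem is also necessary. We recover the proxy-reward theorem and the full decomposition of the action value as well.

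## 1 INTRODUCTION

Policy-gradient methods usually rely on rewards that add up over time. Many continuing tasks are judged differently. A scheduler, for instance, may be scored on how evenly it serves its clients, which is a nonlinear function of its history. Let $u(\tau_{0:t})$ be the utility of a trajectory up to time $t$. The *average path-dependent utility* (APDU) of a Markov policy $\pi_\theta$ is

$$J^u(\theta)=\lim_{L\to\infty}\frac1L\,\mathbb E_\theta[\Delta u_t(L)],\qquad \Delta u_t(L)=u(\tau_{0:t+L})-u(\tau_{0:t}).$$

Anonymous (2027), called *the source* below, studies objectives of the form $J^u(\theta)=F(\mu_\theta)$, where $\mu_\theta$ is a stationary occupancy measure and $F$ may be unknown to the learner. Its main result (Theorem 3, expanded in Theorem 4) states that, under a condition on a finite-window residual,

$$\nabla_\theta J^u(\theta)=\sum_s d_\theta(s)\sum_a q^\tau(s,a)\,\pi_\theta(a\mid s)\,\nabla_\theta\log\pi_\theta(a\mid s). \tag{1}$$

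Here $d_\theta$ is the stationary state distribution, and $q^\tau(s,a)$ is the limit of the expected centred utility increment after taking action $a$ in state $s$.

**Contributions.** First, we prove Eq. 1 without computing $q^\tau$. The gradient formula depends on a value function $v$ only through $v-Pv$, where $P$ is the transition matrix. For the value of a window, this difference compares two windows that share all but one sample, so a first derivative controls it. No homogeneous extension, proxy reward, Hessian or central limit theorem enters this argument.

Second, we obtain the accompanying results of the source (its Theorems 2 and 4) from the same lemmas. A second-order expansion is used once, without conditioning, to find the limit of an additive constant in $q^\tau$. Every lemma is proved here, and the classical policy gradient theorem is not assumed.

## 2 RELATED WORK

**Average-reward policy gradients.** For additive rewards, Eq. 1 is classical (Sutton et al., 2000; Marbach & Tsitsiklis, 2001). Our Lemma 1 is the differentiated balance equation of Schweitzer (1968) and Baxter & Bartlett (2001, Eq. 15). The latter apply it to discounted values, which also solve the Poisson equation only approximately. Lemma 2 uses the standard martingale decomposition of Markov sums, as in Glynn & Ormoneit (2002).

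**General utilities.** When $F$ is known, the chain rule turns its gradient into a reward (Zhang et al., 2020; Kumar et al., 2022; Barakat et al., 2023). Section 5 uses this idea, which by itself says nothing about $q^\tau$. Mutti et al. (2023) and Santos et al. (2025) compare utilities of empirical and expected occupancies.

**Nonlinear functions of time averages.** Bias expansions for time averages and their nonlinear functions are familiar in simulation (Glynn, 1984; Muñoz & Glynn, 1997). Appendix C of the source, the only earlier proof of Eq. 1 that we know, takes this route. It expands the window value to second order and needs the quadratic term to have the same limit from every initial state–action pair. Our Lemma 3 replaces that analysis. It is a nonlinear version of the textbook identity $(I-P)\sum_{k<L}P^kr=r-P^Lr$.

## 3 PRELIMINARIES

**Continuing MDPs with finite memory.** Consider a finite MDP with kernel $p$ and a differentiable family of Markov policies, each inducing an irreducible, aperiodic state chain. Occupancies are taken over a Markov chain $X_t$ on a finite set $\mathcal X$. Each $x\in\mathcal X$ determines a current pair $(s_x,a_x)$, and

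$$P_\theta(x,y)=K(x,y)\,\pi_\theta(a_y\mid s_y),\qquad \lim_{n\to\infty}P_\theta^n(x,\cdot)=\mu_\theta, \tag{2}$$

with $K$ independent of $\theta$.

This covers the three representations listed in the source: states, state–action pairs and finite histories. Indeed, take $X_t=(S_{t-m},A_{t-m},\dots,S_t,A_t)$ with $m\ge0$. Then $K(x,y)=p(s_y\mid s_x,a_x)$ if the block $y$ continues $x$, and $K(x,y)=0$ otherwise. The limit in Eq. 2 holds because, for $n>m$, the law of $X_n$ is a fixed linear image of the law of $S_{n-m}$. Blocks containing a forbidden action or an impossible transition may be omitted. Any coarser representation is handled by composing $F$ with the linear map that marginalises block occupancies.

**Notation.** Fix an interior parameter $\theta$ and write $P=P_\theta$, $\mu=\mu_\theta$. Measures are row vectors and functions are column vectors, so $\mu v$ is the mean of $v$. We write $\mathbb E$ for stationary expectation, $\mathbb E_x$ for expectation given $X_0=x$, $e_x$ for the point mass at $x$, and $\|\cdot\|$ for the $\ell^1$ norm. The score and the empirical occupancy are

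$$\psi(s,a)=\nabla_\theta\log\pi_\theta(a\mid s),\qquad \widehat\mu_{t,L}=\frac1L\sum_{k=t}^{t+L-1}e_{X_k}.$$

We set $\psi=0$ where $\pi_\theta=0$, and regard functions of $(s,a)$ as functions on $\mathcal X$. Thus $\mathbb E[\psi v]$ means $\sum_x\mu(x)\psi(s_x,a_x)v(x)$, and Eq. 1 reads $\nabla_\theta J^u=\mathbb E[\psi q^\tau]$.

**Two standard facts.** Both are proved in Appendix A.

**Lemma 1 (Balance equation).** *The map $\theta\mapsto\mu_\theta$ is differentiable, and every $v:\mathcal X\to\mathbb R$ satisfies*

$$\mathbb E[\psi v]=(\nabla_\theta\mu)(I-P)v.$$

**Lemma 2 (Moments).** *There is a constant $c$ such that $\mathbb E_x\|\widehat\mu_{t,L}-\mu\|^4\le c/L^2$ for all $x$, $t\ge0$ and $L\ge1$. Under stationarity, $\Sigma=\lim_L L\operatorname{Cov}(\widehat\mu_{0,L})$ exists.*

## 4 AVERAGE PATH-DEPENDENT UTILITY

Utility increments are taken to be integrable, and we write $\rho=J^u(\theta)$.

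- **Assumption 1: occupancy representation.** For $\theta'$ near $\theta$ we have $J^u(\theta')=F(\mu_{\theta'})$. Here $F$ is a real function on the probability simplex over $\mathcal X$. On a closed ball $U$ of the simplex centred at $\mu$, it agrees with a $C^1$ function on $\mathbb R^{\mathcal X}$.
- **Assumption 2: ergodicity.** Eq. 2 holds.
- **Integrability.** $F$ is bounded or, more generally,
$$L\,\mathbb E\big[|F(\widehat\mu_{0,L})|\,\mathbf 1\{\widehat\mu_{0,L}\notin U\}\big]\longrightarrow0. \tag{3}$$

The last condition is automatic when $F$ is smooth on the whole simplex. The source leaves it implicit when it discards a Taylor remainder inside an expectation. Appendix D shows that its decomposition of $q^\tau$ can fail without such a condition.

Put $g=\nabla F(\mu)$ and $\bar g=g-(\mu g)\mathbf 1$. Since $(\nabla_\theta\mu)\mathbf 1=0$, the chain rule gives

$$\nabla_\theta J^u=(\nabla_\theta\mu)\,\bar g. \tag{4}$$

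## 5 PROXY REWARDS

When $F$ is known, adding a constant to $g$ produces a reward with mean $\rho$. This is the proxy reward of the source, and its properties follow directly from Eq. 4 and Lemma 1 (Appendix B).

**Theorem 1 (Theorem 2 of the source).** *Under Assumptions 1 and 2, let $r_\theta=\bar g+\rho\mathbf 1$.*

1. ***Proxy conditions.*** *We have $\mu r_\theta=J^u(\theta)$. If $r_\theta$ is differentiable in $\theta$, as it is when $F$ is $C^2$ near $\mu$, then $\mu\nabla_\theta r_\theta=0$.*
2. ***Poisson equation.*** *The series $q^u=\sum_{n\ge0}P^n(r_\theta-\rho\mathbf 1)$ converges, and $q^u=r_\theta-\rho\mathbf 1+Pq^u$.*
3. ***Gradient.*** *$\nabla_\theta J^u=\mathbb E[\psi q^u]$.*

When $X_t$ carries history, $q^u(s,a)$ denotes $\mathbb E[q^u(X_t)\mid S_t=s,A_t=a]$, as in the source.

## 6 THE TRAJECTORY-BASED POLICY GRADIENT

Fix a time $t$ in the stationary process and define the residual $R_{t,L}=\Delta u_t(L)-LF(\widehat\mu_{t,L})$. For pairs of positive probability, put

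$$q_L(s,a)=\mathbb E[\Delta u_t(L)-L\rho\mid S_t=s,A_t=a],\qquad B_L(s,a)=\mathbb E[R_{t,L}\mid S_t=s,A_t=a].$$

The source's quantities are $q^\tau=\lim_Lq_L$ and $B=\lim_LB_L$. By Eq. 3, setting $F$ to zero outside $U$ changes $B_L$ by $o(1)$, and it affects neither $q_L$ nor $F$ near $\mu$. **We may therefore assume that $F$ is bounded.**

Define the *window value* $v_L(x)=L\,\mathbb E_x[F(\widehat\mu_{0,L})-\rho]$. Conditioning on $X_t$ gives

$$q_L(s,a)-B_L(s,a)=\mathbb E[v_L(X_t)\mid S_t=s,A_t=a]. \tag{5}$$

**Shifting the window.** By the Markov property, applying $P$ moves the window forward one step. This removes $X_0$ and adds $X_L$:

$$\begin{aligned}(v_L-Pv_L)(x)&=L\,\mathbb E_x\big[F(\widehat\mu_{0,L})-F(\widehat\mu_{1,L})\big],\\ L(\widehat\mu_{0,L}-\widehat\mu_{1,L})&=e_{X_0}-e_{X_L}.\end{aligned} \tag{6}$$

Both occupancies are close to $\mu$ with high probability. The mean value theorem therefore turns the first line into $g(x)-\mathbb E_xg(X_L)+o(1)$. Appendix C.1 supplies the error bound and so proves the following.

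**Lemma 3 (Window shift).** *$(I-P)v_L\to\bar g$ as $L\to\infty$.*

Using Eq. 5, Lemma 1, Lemma 3 and Eq. 4, in that order, we get

$$\boxed{\;\mathbb E[\psi(q_L-B_L)]=\mathbb E[\psi v_L]=(\nabla_\theta\mu)(I-P)v_L\longrightarrow(\nabla_\theta\mu)\,\bar g=\nabla_\theta J^u.\;} \tag{7}$$

This proves the first part of the main theorem. The other two parts are proved in Appendix C.2.

**Theorem 2 (Theorems 3 and 4 of the source).** *Under the conditions of Section 4, the following hold.*

1. ***Gradient.*** *$\nabla_\theta J^u=\lim_L\mathbb E[\psi(q_L-B_L)]$. In particular, whenever $q^\tau$ and $B$ are defined, Eq. 1 holds if and only if*
$$\sum_s d_\theta(s)\sum_aB(s,a)\,\pi_\theta(a\mid s)\,\nabla_\theta\log\pi_\theta(a\mid s)=0. \tag{8}$$
2. ***Existence and decomposition.*** *If $B$ exists and $F$ is $C^2$ near $\mu$, with Hessian $H$ at $\mu$, then $q^\tau$ exists and*
$$q^\tau(s,a)=q^u(s,a)+C+B(s,a),\qquad C=\tfrac12\operatorname{tr}(H\Sigma). \tag{9}$$
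3. ***Sufficient condition.*** *Eq. 8 holds if $B(s,a)$ does not depend on $a$.*

**Remark.** Eq. 7 does not require $v_L$ to converge. Take one state, two equally likely actions, and $F(z)=|z-\frac12|^{3/2}$, where $z$ is the frequency of one action. There is no Hessian at $\mu$, and $v_L$ grows like $L^{1/4}$. The second-order argument is unavailable, but Eq. 7 still holds.

## 7 CONCLUSION

The trajectory-based policy gradient theorem follows from the differentiated balance equation and a one-step shift of the observation window. The shift cancels the common fluctuation of the two windows before any limit is taken. The curvature of $F$ therefore plays no part in the gradient argument and is needed only for the constant in Eq. 9.

## A APPENDIX: THE TWO STANDARD FACTS

For $n\ge1$ we have $(P-\mathbf 1\mu)^n=P^n-\mathbf 1\mu$, which tends to zero by Eq. 2. Hence $P-\mathbf 1\mu$ has spectral radius below one, and the usual fundamental matrix exists:

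$$Z=(I-P+\mathbf 1\mu)^{-1}=I+\sum_{n\ge1}(P^n-\mathbf 1\mu).$$

Since $Z\mathbf 1=\mathbf 1$ and $\mu Z=\mu$,

$$Z(I-P)=(I-P)Z=I-\mathbf 1\mu. \tag{10}$$

### A.1 Proof of Lemma 1

Stationarity gives $(\mu_{\theta'}-\mu)(I-P+\mathbf 1\mu)=\mu_{\theta'}(P_{\theta'}-P)$. It follows first that $\mu_{\theta'}-\mu=O(\|\theta'-\theta\|)$, and then that

$$\mu_{\theta'}-\mu=\mu(P_{\theta'}-P)Z+O(\|\theta'-\theta\|^2).$$

This proves differentiability.

Next, $\nabla_\theta\pi_\theta=\pi_\theta\psi$. This holds also where $\pi_\theta=0$, since such a point is an interior minimum. Eq. 2 then gives $\nabla_\theta P(x,y)=P(x,y)\psi(y)$. Differentiating $\mu_\theta=\mu_\theta P_\theta$ yields

$$\big[(\nabla_\theta\mu)(I-P)\big](y)=\sum_x\mu(x)P(x,y)\psi(y)=\mu(y)\psi(y).$$

Multiply by $v(y)$ and sum over $y$. □

### A.2 Proof of Lemma 2

By the Markov property it suffices to take $t=0$. Let $f(x)=e_x-\mu$ and define $w=Zf$ coordinatewise, so that $w-Pw=f$ by Eq. 10. The variables $D_k=w(X_k)-Pw(X_{k-1})$ are bounded martingale differences. With $M_L=\sum_{k=1}^LD_k$,

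$$L(\widehat\mu_{0,L}-\mu)=M_L+w(X_0)-w(X_L). \tag{11}$$

Work in one coordinate, with $|D_k|\le b$. Orthogonality of the differences gives $\mathbb E_xM_k^2\le kb^2$. Expanding $(M_k+D_{k+1})^4$ and using $\mathbb E_x[M_k^3D_{k+1}]=0$ gives

$$\mathbb E_xM_{k+1}^4-\mathbb E_xM_k^4\le(6k+4\sqrt k+1)\,b^4.$$

Thus $\mathbb E_xM_L^4=O(L^2)$. Since $w$ is bounded, Eq. 11 gives the moment bound.

Under stationarity, orthogonality gives $\operatorname{Cov}(M_L)=L\operatorname{Cov}(D_1)$. By Eq. 11 and Cauchy–Schwarz, $L\operatorname{Cov}(\widehat\mu_{0,L})=\operatorname{Cov}(D_1)+O(L^{-1/2})$. □

## B APPENDIX: PROOF OF THE PROXY-REWARD THEOREM

Since $\mu\bar g=0$, we have $\mu_\theta r_\theta=J^u(\theta)$, and the same identity holds at nearby parameters. Differentiating it and using Eq. 4 gives

$$\mu\nabla_\theta r_\theta=\nabla_\theta J^u-(\nabla_\theta\mu)r_\theta=0.$$

The series defining $q^u$ is $Z\bar g$, so it converges. Eq. 10 gives $(I-P)q^u=\bar g$, which is the Poisson equation. Finally, Lemma 1 and Eq. 4 give $\mathbb E[\psi q^u]=(\nabla_\theta\mu)\bar g=\nabla_\theta J^u$. □

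## C APPENDIX: PROOFS FOR THE TRAJECTORY-BASED THEOREM

### C.1 Proof of Lemma 3

Let

$$\xi_L=L\big[F(\widehat\mu_{0,L})-F(\widehat\mu_{1,L})\big]-\big[g(X_0)-g(X_L)\big].$$

Fix $\varepsilon>0$. Choose a ball in $U$ with centre $\mu$ and radius $\eta>0$ on which $\|\nabla F-g\|_\infty\le\varepsilon$.

If both empirical occupancies lie in this ball, the mean value theorem and the second line of Eq. 6 give $|\xi_L|\le2\varepsilon$. The complementary event has probability at most $2c/(\eta^4L^2)$, by Lemma 2 and Markov's inequality. On that event, $|\xi_L|\le2L\sup|F|+2\|g\|_\infty$.

Hence $\mathbb E_x|\xi_L|\le2\varepsilon+O(1/L)$. As $\varepsilon$ is arbitrary, $\mathbb E_x|\xi_L|\to0$. By Eqs. 6 and 2,

$$(v_L-Pv_L)(x)=g(x)-P^Lg(x)+\mathbb E_x\xi_L\longrightarrow g(x)-\mu g.\qquad\square$$

### C.2 Proof of Theorem 2, parts 2 and 3

Apply $Z$ to Lemma 3. By Eq. 10,

$$v_L-(\mu v_L)\mathbf 1\longrightarrow Z\bar g=q^u.$$

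In view of Eq. 5, part 2 follows once the scalar $\mu v_L=L\,\mathbb E[F(\widehat\mu_{0,L})-F(\mu)]$ is shown to converge to $C$.

For every $\varepsilon>0$ there is a constant $\kappa_\varepsilon$ such that, whenever $\mu+\delta$ lies in the simplex,

$$\big|F(\mu+\delta)-F(\mu)-\delta g-\tfrac12\delta H\delta^\top\big|\le\varepsilon\|\delta\|^2+\kappa_\varepsilon\|\delta\|^4.$$

For small $\delta$ this is Taylor's theorem, and for the remaining $\delta$ it holds because the left side is bounded.

Substitute $\delta=\widehat\mu_{0,L}-\mu$, multiply by $L$, and take stationary expectations. The linear term vanishes because $\mathbb E\delta=0$. By Lemma 2, the quadratic term tends to $\frac12\operatorname{tr}(H\Sigma)$ and the error is at most $\varepsilon\sqrt c+\kappa_\varepsilon c/L$. Letting $L\to\infty$ and then $\varepsilon\to0$ proves part 2.

Part 3 follows from $\sum_a\pi_\theta(a\mid s)\psi(s,a)=\nabla_\theta\sum_a\pi_\theta(a\mid s)=0$. □

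## D APPENDIX: THE INTEGRABILITY CONDITION

**When it holds.** Lemma 2 gives $\Pr(\widehat\mu_{0,L}\notin U)=O(L^{-2})$. Eq. 3 therefore holds whenever the maximum of $|F|$ over empirical measures of length $L$ is $o(L)$. This includes bounded functionals, such as entropy rates and pattern frequencies. It also includes the reverse KL divergence with $\log0$ replaced by a finite value, for which the maximum is $O(\log L)$.

**Where the source needs it.** Between its Eqs. 77 and 78, the source drops the expectation of $L$ times a Taylor remainder. If that scaled remainder tends to zero in $L^1$, then Eq. 3 holds. Indeed, the Taylor polynomial is bounded and contributes only $L\cdot O(L^{-2})$ outside $U$.

**Why it cannot simply be omitted.** Take one state, actions $\{0,1\}$, the policy $\pi_\theta(1)=\theta\in(\frac13,\frac23)$, and $u\equiv0$. Writing $z$ for the frequency of action 1, set

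$$F(z)=z^2\,2^{1/z}\ \text{ for }0<z<\tfrac1{20},\qquad F(z)=0\ \text{ otherwise}.$$

Then $J^u(\theta)=F(\theta)=0$, the functional is smooth near every $\mu_\theta$, and $R_{t,L}=-LF(\widehat\mu_{t,L})$ tends to zero in probability. Moreover $q^\tau=q^u=C=0$.

Let $\theta=\frac12$ and $L>20$, and let $N$ count the ones in the window. The event $N=0$ contributes nothing to $B_L$. By Hoeffding's inequality, the event $N\ge2$ contributes at most $2L\,2^{L/2}e^{-0.405L}=o(1)$ in absolute value. On $N=1$ we have $R_{t,L}=-2^L/L$, and this event has probability $(L-1)2^{1-L}$ given $A_t=0$. Hence $B(s,0)=-2$, and Eq. 9 fails.
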